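# A short proof of the normal forms for $x$-flat two-input control-affine systems in dimension five

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nicolau, Gstöttner and Respondek announced, without proofs, a catalogue of local normal forms for $x$-flat control-affine systems with two inputs and five states. We prove their theorems under their constant rank assumption, and we specify which ranks are needed. A dimension count shows that one Jacobian matrix attached to a flat output is invertible. The triangular forms and the single nontriangular form are read off from its last column. Minimality of the flat output then gives the finer lists of normalized forms.

## 1. Introduction

Consider the system

$$\Sigma:\quad \dot x=f(x)+g_1(x)u_1+g_2(x)u_2 \tag{1}$$

on a five-dimensional manifold $X$, where $f,g_1,g_2$ are $C^\infty$ and $g_1,g_2$ are pointwise independent. Following Fliess, Lévine, Martin and Rouchon [2], $\Sigma$ is *flat* if its state and controls can be recovered from two functions and finitely many of their time derivatives. It is *$x$-flat* if these functions can be chosen to depend on the state alone. Normal forms are known for several classes of flat systems, including static feedback linearizable systems [3,4], two-input driftless systems [5], and the $(x,u)$-flat systems with four states studied by Pomet [6].

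Nicolau, Gstöttner and Respondek [1] stated the classification of $x$-flat systems (1), locally and under constant rank assumptions. The statements in Sections 3 and 4 are theirs. They deferred the proofs, and we know of no published proof of the whole classification. This paper gives one.

The closest work is by Gstöttner, Kolar and Schöberl, who work at generic points in any dimension.

- In [7] they take a derivative of one component of an $(x,u)$-flat output as a new control. From a sequence of codistributions they obtain the order relations and the invertible Jacobian that appear in our Lemmas 1 and 2, and linearizability by prolongations.
- In [8] they show that an $x$-flat output is compatible with a triangular form exactly when another sequence of codistributions is integrable. They also note that one coefficient in each equation can be normalized. See [9] for further developments.

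These results do not identify the nontriangular systems or give the tables of [1]. A further known ingredient is that control-affine systems of differential difference at most two are $x$-flat [10,11]. Treating one component of a flat output as a known function of time is an idea of Rathinam and Sluis [12]. Our distributions $\mathcal E$ and $\mathcal H$ are modelled on those used for one-fold prolongations in [13].

We assume none of these results. We replace the sequences of codistributions by two dimension counts, which apply to every flat output and need no rank assumption. The classification, including $x$-flatness in the case of difference at most two, then follows from the chain rule applied to one column of a Jacobian. The only control-theoretic result we quote is the static feedback linearization criterion.

## 2. Flatness

Fix a *base point* $(x_0,u_0,\dot u_0,\dots)$. Functions are germs at this point of smooth functions of finitely many of the variables $x,u,\dot u,\dots$. A dot denotes differentiation along $\Sigma$. We write

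$$h^{[r]}=(h,\dot h,\dots,h^{(r-1)}),$$

a list with $r$ entries. Functions are *independent* if their differentials are.

**Definition 1.** A pair $\varphi=(\varphi_1,\varphi_2)$ is a *flat output* if $x$ and $u$ are smooth functions of finitely many $\varphi_i^{(j)}$. It is an *$x$-flat output* if, moreover, $\varphi=\varphi(x)$. We speak of flatness *at* $(x_0,u_0)$ if these identities hold for $(x,u)$ near $(x_0,u_0)$ and for all values of the higher derivatives. Flatness at $x_0$ and at $(x_0,u_0,\dot u_0)$ is defined in the same way.

The derivatives of a flat output are independent (a proof is recalled in Section 6.1). Hence there are least integers $s_1,s_2$ such that

$$x=\gamma\big(\varphi_1^{[s_1]},\varphi_2^{[s_2]}\big).$$

Since $u$ is a function of $(x,\dot x)$, it requires one more derivative of each component. Put $d(\varphi)=s_1+s_2-5$, so that the *differential weight* of $\varphi$ is $7+d(\varphi)$. The *differential difference* $\operatorname{ddiff}(\Sigma)$ is the minimum of $d$ over **all** flat outputs. A flat output attaining it is *minimal*.

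The *relative degree* $k_i$ is the largest integer such that $\varphi_i^{[k_i]}$ depends on $x$ only. Thus $0\le k_i\le5$, and $\varphi$ is an $x$-flat output exactly when $k_1,k_2\ge1$.

*Equivalence* means a local change of coordinates $z=z(x)$ together with an invertible affine feedback $u=\mu(x)+\nu(x)v$. The image of the base point is $(z_0,v_0,\dot v_0,\dots)$, and $v_{10}$ is the first component of $v_0$. Define

$$\mathcal D^0=\mathcal G^0=\operatorname{span}\{g_1,g_2\},\qquad \mathcal D^{j+1}=\mathcal D^j+[f,\mathcal D^j],\qquad \mathcal G^{j+1}=\mathcal G^j+[\mathcal G^j,\mathcal G^j].$$

By [4], $\Sigma$ is *static feedback linearizable*, that is, equivalent to two chains of integrators, if and only if all $\mathcal D^j$ are involutive of constant rank and $\mathcal D^4=TX$.

We call $\Sigma$ *linearizable by a $q$-fold prolongation* if, after some feedback, the system with state $(x,v_1^{[q]})$ and controls $(v_1^{(q)},v_2)$ is static feedback linearizable at the base point. The top variables of its two chains are a *linearizing output*. They form a flat output of $\Sigma$ with $s_1+s_2\le5+q$. Therefore

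$$\text{linearizability by a $q$-fold prolongation implies }\operatorname{ddiff}(\Sigma)\le q. \tag{2}$$

## 3. Main results: normal forms

In [1], all ranks involved are assumed constant, without a list being given. We need only the following ones.

**Assumption (A).** If $\Sigma$ is flat, fix a minimal flat output $\varphi$, choosing an $x$-flat one whenever such a minimal output exists. The following have constant rank near $x_0$:

- **(A1)** the decoupling matrix of $\varphi$, which has a row $(L_{g_1}L_f^{k_i-1}\varphi_i,\ L_{g_2}L_f^{k_i-1}\varphi_i)$ for each $i$ with $k_i\ge1$;
- **(A2)** if $k_1=k_2=1$, the span of $\mathrm d\varphi_1,\mathrm d\varphi_2,\mathrm d\alpha_2,\mathrm d\beta_2$, where $\dot\varphi_2=\alpha_2(x)+\beta_2(x)\dot\varphi_1$;
- **(A3)** the distributions $\mathcal G^1,\mathcal G^2,\mathcal G^3$ and, if $\mathcal G^1$ is involutive, $\mathcal H=\mathcal G^1+[f,\mathcal G^1]$.

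By Lemma 2 below, (A1) guarantees the relation in (A2), possibly after exchanging the components.

Assumption (A) holds on an open dense subset of the points of flatness. Indeed, $\operatorname{ddiff}$ is upper semicontinuous, so it is locally constant on an open dense set. After shrinking that set, the same $\varphi$ can be used at all nearby points. Its relative degrees and the listed ranks are in turn locally constant on an open dense set.

**Proposition 1.** *Under (A), the following are equivalent:*

1. *$\Sigma$ is $x$-flat at the base point.*
2. *$\Sigma$ is $x$-flat at $x_0$, $(x_0,u_0)$ or $(x_0,u_0,\dot u_0)$, and $\operatorname{ddiff}(\Sigma)\le3$.*
3. *For some $p\le3$, $\Sigma$ is linearizable by a $p$-fold prolongation with a linearizing output depending on $x$ only.*

*The least such $p$ equals $\operatorname{ddiff}(\Sigma)$.*

Write $\bar z_j=(z_1,\dots,z_j)$ and $\partial_j=\partial/\partial z_j$. All normal forms have the shape

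$$\begin{aligned}
&\dot z_1=z_2,\ \dots,\ \dot z_{k-1}=z_k,\quad \dot z_k=v_1,\\
&\dot z_j=F_j=\alpha_j(z)+\beta_j(z)v_1\quad(k<j\le4),\qquad \dot z_5=v_2 .
\end{aligned} \tag{3}$$

We call (3) *triangular* if, for $k<j\le4$,

$$F_j=F_j(\bar z_{j+1},v_1),\qquad \partial_{j+1}F_j(z_0,v_{10})\ne0. \tag{4}$$

We call it *$p$-triangular* if, in addition, $F_j=z_{j+1}$ for $k<j<5-p$. The functions $F_2,F_3,F_4$ are denoted $c,b,a$ in [1].

**Theorem 1.** *Under (A), the following are equivalent:*

1. *$\Sigma$ is $x$-flat at $x_0$ or $(x_0,u_0)$, and $\operatorname{ddiff}(\Sigma)\le2$.*
2. *$\Sigma$ is equivalent to one of the following systems, subject to (4):*

$$\begin{array}{llllll}
NF: & \dot z_1=v_1, & \dot z_2=z_3, & \dot z_3=F_3, & \dot z_4=F_4, & \dot z_5=v_2;\\
NF': & \dot z_1=z_2, & \dot z_2=v_1, & \dot z_3=F_3, & \dot z_4=F_4, & \dot z_5=v_2,\quad \beta_3(z_0)=0;\\
NF_7: & \dot z_1=z_2, & \dot z_2=z_3, & \dot z_3=v_1, & \dot z_4=\alpha_4(z)+(z_5-z_{50})v_1, & \dot z_5=v_2.
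\end{array}$$

3. *$\Sigma$ is equivalent to a form in Table 1.*
4. *$\Sigma$ is linearizable by a $q$-fold prolongation for some $q\in\{0,1,2\}$.*

The tables use three types of equation:

- **L:** $F_j=z_{j+1}$.
- **G:** $F_j=\alpha_j(\bar z_{j+1})+z_{j+1}v_1$, with $\partial_{j+1}\alpha_j(z_0)+v_{10}\neq0$. For $F_3$ in $NF'$ and $F_4$ in $NF_7$, the coefficient of $v_1$ is written $z_{j+1}-z_{j+1,0}$.
- **D:** $F_j=z_{j+1}+\beta_j(\bar z_{j+1})v_1$, with $\partial_{j+1}\beta_j(z_0)=0$. For $j=4$ we require $\beta_4=\beta_4(\bar z_4)$.

For $p=1,2,3$, condition **(C$p$)** says that $\Sigma$ is not linearizable by a $(p-1)$-fold prolongation. The symbol $NF^*$ stands for either $NF$ or $NF'$.

**Table 1.**

| Form | $F_3$ | $F_4$ | Further condition | ddiff |
|---|---|---|---|---|
| $NF^*_1$ | L | L | | 0 |
| $NF^*_2$ | L | G | | 1 |
| $NF^*_3$ | G | G | | 2 |
| $NF^*_4$ | G | D | | 2 |
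| $NF^*_5$ | D | D | (C2) | 2 |
| $NF'_6$ | L | D | (C1) | 1 |
| $NF_7$ | – | G | | 1 |

**Theorem 2.** *Under (A), the following are equivalent:*

1. *$\Sigma$ is $x$-flat at $(x_0,u_0)$ or $(x_0,u_0,\dot u_0)$, and $\operatorname{ddiff}(\Sigma)=3$.*
2. *$\Sigma$ is equivalent either to*

$$NF'':\quad \dot z_1=v_1,\quad \dot z_2=F_2,\quad \dot z_3=F_3,\quad \dot z_4=F_4,\quad \dot z_5=v_2,$$

*subject to (4) and (C3), or to*

$$NF_{13}:\quad
\begin{aligned}
&\dot z_1=v_1, &&\dot z_2=z_3+z_4v_1, &&\dot z_3=a+(b-z_5)v_1,\\
&\dot z_4=z_5+cv_1, &&\dot z_5=v_2,
\end{aligned}$$

*where $a,b,c$ are functions of $\bar z_4$ and, at the base point,*

$$\Delta:=\partial_4a-(\partial_3a-\partial_4b)v_1-(\partial_3b-\partial_4c)v_1^2-(\partial_3c)v_1^3+\dot v_1\ne0. \tag{5}$$

3. *$\Sigma$ is equivalent to a form in Table 2 or to $NF_{13}$ with (5).*

*If these conditions hold, $\Sigma$ is linearizable by a three-fold prolongation.*

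**Table 2.**

| Form | $F_2$ | $F_3$ | $F_4$ | Further condition | ddiff |
|---|---|---|---|---|---|
| $NF''_8$ | G | G | G | | 3 |
| $NF''_9$ | G | G | D | (C3) | 3 |
| $NF''_{10}$ | G | D | D | (C3) | 3 |
| $NF''_{11}$ | D | G | D | (C3) | 3 |
| $NF''_{12}$ | D | D | D | (C3) | 3 |

## 4. Discussion of the normal forms

**Proposition 2.** *Assume (A3), and let $\varphi$ be any minimal $x$-flat output satisfying (A1) and (A2). The transformation to a form in the tables, or to $NF_{13}$, can be chosen so that $\varphi=(z_1,z_{k+1})$, up to the order of the components.*

**Proposition 3.** *Under (A), the values of $\operatorname{ddiff}$ in the tables are exact, and $\operatorname{ddiff}(NF_{13})=3$. Moreover, $NF_{13}$ is not equivalent to a triangular system on any open set.*

### 4.1 The triangular forms

By (4) and the implicit function theorem, $z_{j+1}$ is a function of $\bar z_j$, $\dot z_j$ and $v_1=z_1^{(k)}$. Applying this successively shows that $(z_1,z_{k+1})$ is an $x$-flat output at $(z_0,v_0)$.

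In a $p$-triangular system, its relative degrees are $k$ and at least $5-k-p$. Formula (6) below therefore gives $d(z_1,z_{k+1})\le p$.

### 4.2 The form $NF_{13}$

In $NF_{13}$ we have

$$\dot z_2=z_3+z_4v_1,\qquad \ddot z_2=a+bv_1+cv_1^2+z_4\dot v_1 .$$

The Jacobian determinant of these two functions with respect to $(z_3,z_4)$ is

$$\partial_4\ddot z_2-v_1\partial_3\ddot z_2=\Delta .$$

Under (5), the derivatives of $(z_1,z_2)$ thus determine $z_3$ and $z_4$. They then determine $z_5=\dot z_4-cv_1$ and $v_2=\dot z_5$. So $(z_1,z_2)$ is an $x$-flat output at $(z_0,v_0,\dot v_0)$.

## 5. Examples

**Example 5.1.** The system

$$\dot z_1=v_1,\quad \dot z_2=z_3,\quad \dot z_3=z_4+v_1,\quad \dot z_4=z_5v_1,\quad \dot z_5=v_2,\qquad v_{10}\neq0,$$

has the pattern (D, G), which is absent from Table 1. The reason is that its flat output $(z_1,z_2)$ is not minimal. In the coordinates $(z_2,z_3,z_3-z_1,z_4,z_5)$, with first control $z_4+v_1$, the system is $NF'_2$. Lemma 4 excludes all missing patterns by such arguments.

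**Example 5.2.** Some rank assumption is necessary. Consider

$$\dot z_1=v_1,\quad \dot z_2=z_3+z_4^2v_1,\quad \dot z_3=z_4-2z_4z_5v_1,\quad \dot z_4=z_5,\quad \dot z_5=v_2 .$$

Since $\ddot z_2=z_4+z_4^2\dot v_1$, the pair $(z_1,z_2)$ is an $x$-flat output at the origin. The distribution $\mathcal E$ of Section 6.5 has rank five where $z_4z_5\ne0$, so the system is not equivalent to a triangular one. The rank of $\mathcal G^1$ drops at $z_4=0$, so it is not equivalent to $NF_{13}$ at the origin either.

## 6. Proofs

### 6.1 Two dimension counts

We first recall why the derivatives of a flat output are independent. Suppose their differentials satisfy a nontrivial linear relation with smooth coefficients. On some open set it can be solved for a term of highest order. Differentiating repeatedly shows that the forms $\mathrm d\varphi^{[N]}$ span at most $N+O(1)$ dimensions. But their span contains $\mathrm du^{[N-O(1)]}$, which has dimension $2N-O(1)$, a contradiction.

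Thus expansions in the $\mathrm d\varphi_i^{(j)}$ with smooth coefficients are unique. Expand each $\mathrm d\varphi_i^{(j)}$ in $\mathrm dx,\mathrm du,\dots$, and expand these back. Uniqueness provides a right inverse for the Jacobian of any finite family of the $\varphi_i^{(j)}$. This proves independence at every point.

**Lemma 1.** *Every flat output satisfies $s_2\ge5-k_1$, with equality if $k_1\ge1$. The same holds with the indices exchanged. In particular,*

$$d(\varphi)\ge5-k_1-k_2,\quad\text{with equality if $\varphi$ is an $x$-flat output}. \tag{6}$$

*Proof.* Let $u^{(l)}$ be the highest derivative of the control occurring in $h=\varphi_1^{(k_1)}$. Choose a nearby point where $\partial h/\partial u^{(l)}\ne0$. Since

$$\partial h^{(j)}/\partial u^{(l+j)}=\partial h/\partial u^{(l)},$$

the functions $x,h^{[N]}$ are independent at that point. For large $N$ they are functions of $\varphi_1^{[k_1+N]},\varphi_2^{[s_2]}$. Hence $5+N\le k_1+N+s_2$.

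Now let $k_1\ge1$. For the reverse inequality we may assume $s_2\ge1$. Choose a state coordinate $h$ and a nearby point where $\partial h/\partial\varphi_2^{(s_2-1)}\ne0$. The same reasoning, in the variables $\varphi_i^{(j)}$, shows that

$$\varphi_1^{[k_1+N]},\qquad \varphi_2^{[s_2-1]},\qquad h^{[N+1]}$$

are independent there. For large $N$ they are functions of $x,u^{[N]}$. Hence $k_1+s_2+2N\le5+2N$. ∎

### 6.2 The Jacobian

Let $\varphi$ be a flat output with $k=k_1\ge1$, and suppose the decoupling row of $\varphi_1$ is nonzero at $x_0$. Take $\bar z_k=\varphi_1^{[k]}$, and make $v_1=\varphi_1^{(k)}$ the first control.

The new field $g_2$ is nonzero and annihilates $\bar z_k$. So $k\le4$, and we can complete $\bar z_k$ to coordinates in which $g_2=\partial_5$. With $v_2=\dot z_5$, the system takes the shape (3).

**Lemma 2.** *Let $\varphi$ be a flat output of (3) with $\varphi_1=z_1$.*

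*(a) The functions $\varphi_2^{[5-k]}$ do not involve $v_2$ or its derivatives, and the matrix*

$$J=\frac{\partial\big(\varphi_2,\dots,\varphi_2^{(4-k)}\big)}{\partial(z_{k+1},\dots,z_5)}$$

*is invertible at the base point. Its last column satisfies*

$$\partial_5\varphi_2^{(j)}\equiv0\quad(j<4-k),\qquad \partial_5\varphi_2^{(4-k)}\ne0\ \text{ at the base point}. \tag{7}$$

*(b) If $\varphi$ is an $x$-flat output and $q\ge d(\varphi)$, the $q$-fold prolongation of $v_1$ is static feedback linearizable with linearizing output $\varphi$.*

*Proof.* (a) Work modulo all $\mathrm d\varphi_1^{(j)}$, that is, modulo $\mathrm d\bar z_k,\mathrm dv_1,\mathrm d\dot v_1,\dots$. By Lemma 1, the $5-k$ independent forms $\mathrm dz_{k+1},\dots,\mathrm dz_5$ lie in the span of the $5-k$ forms $\mathrm d\varphi_2^{[5-k]}$. The two spans therefore coincide at each point. This proves the first sentence.

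For $j<4-k$ we have $\partial_5\varphi_2^{(j)}=\partial\varphi_2^{(j+1)}/\partial v_2=0$. The remaining entry of the last column is nonzero because $J$ is invertible.

(b) Lemma 1 gives $s_1=k+d(\varphi)$ and $s_2=5-k$. So the $5+q$ coordinates $(z,v_1^{[q]})$ are functions of the $5+q$ functions $\varphi_1^{[k+q]},\varphi_2^{[5-k]}$. These functions are therefore coordinates on the prolonged state space.

They form two chains of integrators ending in $\varphi_1^{(k+q)}$ and $\varphi_2^{(5-k)}$. These two ends are affine in the controls, and they can serve as new controls because the derivatives of $\varphi$ are independent. ∎

### 6.3 Triangular form or $NF_{13}$

**Lemma 3.** *Assume (A1) and (A2). Suppose $\Sigma$ is $x$-flat or $\operatorname{ddiff}(\Sigma)\le2$, and put $p=\operatorname{ddiff}(\Sigma)$. Then $p\le3$, and the fixed minimal output $\varphi$ depends on $x$ only. After ordering its components suitably, $\Sigma$ is equivalent, with $\varphi=(z_1,z_{k+1})$, to one of the following:*

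- *a $p$-triangular system with $k=k_1$ and $k_1+k_2=5-p$, where $k\le2$ if $p=0$, and where for $p\ge1$*

$$\beta_{5-p}\not\equiv0,\qquad \beta_{5-p}(z_0)=0\ \text{ if }k_2<k_1; \tag{8}$$

- *the form $NF_{13}$ with (5), in which case $p=3$.*

*Proof.* **The output $\varphi$ depends on $x$ only.** By (6), every $x$-flat output has $d\le3$. So $p\le3$. If $p=3$, every $x$-flat output is minimal, and the claim follows from the choice of $\varphi$.

Suppose $p\le2$ and, say, $k_2=0$. Then (6) gives $k=k_1\ge3$. No decoupling row vanishes identically, so by (A1) the single row is nonzero at $x_0$. We can thus pass to (3).

If $k=4$, this system is $0$-triangular. If $k=3$, then (7) gives

$$0\ne\partial_5\dot\varphi_2=\partial_4\varphi_2\,\partial_5F_4,$$

so it is $1$-triangular. In both cases Section 4.1 gives $p\le4-k$. This contradicts $p\ge5-k$, which follows from (6).

**Choice of coordinates.** Now $k_1+k_2=5-p$. By (A1), some decoupling row is nonzero at $x_0$. Among the components with this property, let $\varphi_1$ have the smallest relative degree, and pass to (3).

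If $p=0$, Lemma 2(b) gives two chains of integrators. Both rows are then nonzero, so $k\le2$.

Let $p\ge1$. By (7), the functions $\varphi_2^{[k_2]}$ do not depend on $z_5$, so we may take them as $z_{k+1},\dots,z_{5-p}$. Put $h=\varphi_2^{(k_2)}=F_{5-p}$. The decoupling row of $\varphi_2$ is $(\beta_{5-p},0)$, which gives (8). Condition (7) becomes

$$\partial_5h^{(j)}\equiv0\quad(j<p-1),\qquad \partial_5h^{(p-1)}\ne0\ \text{ at the base point}.$$

**Case $p=1$.** This says $\partial_5F_4\neq0$, which is (4).

**Case $p=2$.** It says $\partial_5F_3\equiv0$ and $0\ne\partial_5\dot h=\partial_4F_3\,\partial_5F_4$, which again gives (4).

**Case $p=3$.** Here $h=F_2$ is independent of $z_5$, and

$$0\equiv\partial_5\dot h=\partial_3F_2\,\partial_5F_3+\partial_4F_2\,\partial_5F_4. \tag{9}$$

Since $J$ is invertible, $(\partial_3F_2,\partial_4F_2)\ne0$ at the base point. By (A2), the matrix $\partial(\alpha_2,\beta_2)/\partial(z_3,z_4)$ therefore has constant rank one or two.

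*Rank one.* Choose new coordinates $z_3,z_4$, as functions of $\bar z_4$, so that $\alpha_2$ and $\beta_2$ depend on $\bar z_3$ only. Then $\partial_3F_2\ne0$, so (9) gives $\partial_5F_3\equiv0$. Finally,

$$0\ne\partial_5\ddot h=\partial_3F_2\,\partial_4F_3\,\partial_5F_4 .$$

The system is triangular.

*Rank two.* Take $z_3=\alpha_2$ and $z_4=\beta_2$. Then (9) reads $\partial_5(F_3+v_1F_4)\equiv0$. Comparing powers of $v_1$ shows that

$$a=\alpha_3,\qquad b=\beta_3+\alpha_4,\qquad c=\beta_4$$

do not depend on $z_5$. Hence $\dot h=a+bv_1+cv_1^2+z_4\dot v_1$, and

$$0\ne\partial_5\ddot h=(\partial_4\dot h-v_1\partial_3\dot h)\,\partial_5\alpha_4=\Delta\,\partial_5\alpha_4 .$$

So (5) holds, and we may take $\alpha_4$ as the new $z_5$ and its derivative as $v_2$. The result is $NF_{13}$. ∎

### 6.4 The tables

**Lemma 4.** *Assume also (A3). In the triangular case of Lemma 3, a transformation preserving $\bar z_{5-p}$ brings $\Sigma$ to a form in Table 1 if $p\le2$, and to a form in Table 2 if $p=3$.*

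*Proof.* For $p=0$ we already have $NF_1^*$. Let $p\ge1$.

For $j=5-p,\dots,4$ in turn, take $\beta_j$ as the new $z_{j+1}$ if $\partial_{j+1}\beta_j(z_0)\ne0$, and take $\alpha_j$ otherwise. At the end, reset $v_2=\dot z_5$. By (4) each step is a change of coordinates. It preserves (4) and the earlier equations.

Since $[g_2,g_1]=(\partial_5\beta_4)\partial_4$ and $\mathcal G^1$ has constant rank, $\partial_5\beta_4$ vanishes identically if it vanishes at $z_0$. So each of $F_{5-p},\dots,F_4$ now has type G or D.

By (8), $\beta_3(z_0)=0$ when $k=2$, and $\beta_4(z_0)=0$ when $k=3$. In type G the new coordinate then vanishes at $z_0$, which gives the shifted coefficients. Condition (C$p$) holds by (2).

The only patterns missing from the tables are:

- (a) $p=1$, $k\in\{1,3\}$, and $F_4$ has type D;
- (b) $p\ge2$, and $(F_3,F_4)$ has type (D, G);
- (c) $p=3$, and $(F_2,F_3,F_4)$ has type (D, G, G).

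We show that each contradicts the minimality of $\varphi$. First observe that

$$p=3\quad\Longrightarrow\quad\partial_3\beta_2\not\equiv0. \tag{10}$$

Otherwise $\partial_1+\beta_2\partial_2$ has a first integral $\psi(z_1,z_2)$ with $\partial_2\psi\ne0$. Then $(z_1,\psi)$ is an $x$-flat output in which $\psi$ has relative degree at least two. By (6) it has $d\le2$, a contradiction.

**Pattern (a).** Here $\mathcal G^1=\mathcal D^0$ is involutive, so $\mathcal D^1=\mathcal H$ has constant rank. Direct computation gives

$$\mathcal D^1=\operatorname{span}\{\partial_2,\partial_3,\partial_4,\partial_5\}\quad(k=3),\qquad \mathcal D^1=\operatorname{span}\{\partial_1,\beta_4\partial_3,\partial_4,\partial_5\}\quad(k=1).$$

For $k=1$, constant rank and (8) imply $\beta_4(z_0)\ne0$. In both cases $\mathcal D^1$ is involutive and $\mathcal D^2=TX$. So $\Sigma$ is static feedback linearizable, contradicting $p=1$.

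**Pattern (b).** Here $k\le2$. Put $\bar g=g_1-\beta_4\partial_4$. Then

$$\mathcal G^1=\operatorname{span}\{\bar g,\partial_4,\partial_5\},\qquad \mathcal G^2=\mathcal G^1+\operatorname{span}\{(\partial_4\beta_3)\partial_3\}.$$

Constant rank forces $\partial_4\beta_3\equiv0$. Thus $\bar g$ is a vector field on the $\bar z_3$-space, $\mathcal G^1$ is involutive, and

$$\mathcal H=\operatorname{span}\{\bar g,\partial_3,\partial_4,\partial_5,[f,\bar g]\}.$$

Let $\omega$ annihilate the first four of these fields. We obtain:

| $(p,k)$ | $\omega$ | $\omega([f,\bar g])$ |
|---|---|---|
| $(2,1)$ | $\mathrm dz_2$ | $-\beta_3$ |
| $(2,2)$ | $\mathrm dz_1$ | $-1$ |
| $(3,1)$ | $\mathrm dz_2-\beta_2\,\mathrm dz_1$ | $z_4\,\partial_3\beta_2+(\text{a function of }\bar z_3)$ |

By (8) and (10), no entry in the last column vanishes identically. Hence $\mathcal H=TX$ by (A3).

Let $\psi=(\psi_1,\psi_2)$ be independent first integrals of $\bar g$ on the $\bar z_3$-space. Then $\ker\mathrm d\psi=\mathcal G^1$, and $\dot\psi=L_f\psi$ depends on $\bar z_4$ only. For vector fields $\xi\in\mathcal G^1$,

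$$\mathrm d\dot\psi(\xi)=-\mathrm d\psi([f,\xi]).$$

Since $\mathcal H=TX$, the map $\mathrm d\dot\psi$ has rank two on $\ker\mathrm d\psi$. So $(\psi,\dot\psi)$ are coordinates on the $\bar z_4$-space.

In particular, $\varphi$ is a function of $(\psi,\dot\psi)$, so $\psi$ is an $x$-flat output. Both of its relative degrees are at least two. By (6), $d(\psi)\le1<p$, a contradiction.

**Pattern (c).** Here

$$\mathcal G^2=\operatorname{span}\{\partial_1+\beta_2\partial_2,\partial_3,\partial_4,\partial_5\},\qquad \mathcal G^3=\mathcal G^2+\operatorname{span}\{(\partial_3\beta_2)\partial_2\}.$$

Constant rank forces $\partial_3\beta_2\equiv0$, contradicting (10). ∎

### 6.5 Proof of Proposition 3

The upper bounds follow from Sections 4.1 and 4.2 and from (6). For the forms carrying a condition (C$p$), the lower bound follows from Lemmas 3 and 2(b). For the others we use the feedback invariant distribution

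$$\mathcal E=\operatorname{span}\{g_1,g_2,[g_1,g_2],[f,g_1],[f,g_2]\}.$$

In a triangular system, $[g_1,g_2]$ and $[f,g_2]$ are multiples of $\partial_4$. By (4),

$$\mathcal E=\operatorname{span}\{g_1,\partial_4,\partial_5,[f,g_1]\},\qquad\text{so}\quad \operatorname{rk}\mathcal E\le4. \tag{11}$$

**The form $NF_{13}$.** Here $[g_1,g_2]=\partial_3$ and $[f,g_2]=-\partial_4$. Moreover,

$$[f,g_1]\equiv(2z_5-b)\,\partial_2\pmod{\partial_3,\partial_4}.$$

So $\operatorname{rk}\mathcal E=5$ on the dense set $2z_5\ne b(\bar z_4)$. By (11), the system is nowhere equivalent to a triangular one. Lemma 3 then gives $\operatorname{ddiff}=3$.

**The form $NF''_8$.** Here $\mathcal G^3=TX$, so every function annihilated by $g_1$ and $g_2$ is constant. Every flat output therefore has $k_1,k_2\le1$, and (6) gives $\operatorname{ddiff}\ge3$.

**The forms $NF_2^*$ and $NF_7$.** Here $\mathcal D^0$ is not involutive, so $\operatorname{ddiff}\ge1$ by Lemma 3.

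**The forms $NF_3^*$ and $NF_4^*$.** Suppose $\operatorname{ddiff}\le1$. In the coordinates given by Lemma 3, the distribution $\mathcal I=\operatorname{span}\{\partial_k,\partial_4,\partial_5\}$ is involutive of rank three, and $\mathcal D^0\subset\mathcal I\subset\mathcal E$.

This is impossible for $NF_3^*$, where $\operatorname{rk}\mathcal G^2=4$. For $NF_4^*$, put $\lambda=z_5-L_{g_1}\alpha_3$. Then $\mathcal E$ is the kernel of

$$\mathrm dz_3-z_4\,\mathrm dz_1+\frac{\lambda}{z_4}\,\mathrm dz_2\qquad(NF_4,\text{ where }z_4\ne0),$$

or of

$$\mathrm dz_3-(z_4-z_{40})\,\mathrm dz_2+\lambda\,\mathrm dz_1\qquad(NF_4').$$

Since $\partial_5\lambda=1$, both are contact forms. A contact distribution in dimension five contains no involutive distribution of rank three, so $\mathcal I$ cannot exist. ∎

### 6.6 Conclusion of the proofs

*Proof of Theorem 1.* Lemmas 3 and 4 give $1\Rightarrow3$. Table 1 consists of special cases of the forms in item 2, so $3\Rightarrow2$. Section 4.1 gives $2\Rightarrow1$. Lemmas 3 and 2(b) give $1\Rightarrow4$.

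Finally, item 4 implies $\operatorname{ddiff}(\Sigma)\le2$ by (2). Lemma 3 then makes $\Sigma$ triangular, and Section 4.1 gives item 1. ∎

*Proof of Theorem 2.* Lemmas 3 and 4 give $1\Rightarrow3$. For $3\Rightarrow2$, we only need (C3) for $NF_8''$, and this follows from Proposition 3 and (2).

Assume item 2. Sections 4.1 and 4.2 give $x$-flatness at the stated points, so $\operatorname{ddiff}(\Sigma)\le3$. For $NF_{13}$, equality holds by Proposition 3. For $NF''$, a smaller value would contradict (C3), by Lemma 3 and Lemma 2(b) with $q=2$. This proves item 1.

The last assertion is Lemma 2(b) with $q=3$. ∎

*Proof of Propositions 1 and 2.* If $\Sigma$ is $x$-flat, Lemma 3 and Sections 4.1 and 4.2 give item 2 of Proposition 1. Lemma 2(b) gives item 3 with $p=\operatorname{ddiff}(\Sigma)$, and (2) excludes every smaller $p$. Items 2 and 3 each imply item 1 directly.

For Proposition 2, take the given output as the fixed output in (A). Lemmas 3 and 4 keep it equal to $(z_1,z_{k+1})$. ∎
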